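# Exact error exponents of adaptive discrimination for disjoint quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive strategies can improve the error exponents of quantum channel discrimination. We determine the best adaptive exponents for all finite-dimensional channel pairs that are *disjoint*, meaning that some input yields output states whose supports intersect trivially. This includes almost every pair whose Kraus ranks sum to at most the product of the input and output dimensions. Our results are the following. (1) A disjoint pair either is perfectly distinguishable with finitely many uses, or has Chernoff and Hoeffding exponents given by the unique solution of a Hamilton–Jacobi equation in two space variables. The Hamiltonian is the amortized $\alpha$-$z$ Rényi divergence, which we approximate by finite convex programs with an explicit error. (2) For pairs that are not disjoint, provided the identity lies in the span of the products of their Kraus operators, the same solution is an upper bound. It is exact when the tester also receives pure side states at a vanishing rate, and it can be strict otherwise. (3) For a family of entanglement-breaking channels with a common measurement, we obtain closed formulas and a necessary and sufficient condition for non-adaptive strategies to be optimal. (4) For several pairwise disjoint channels, the optimal exponent is the smallest binary one.

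## I. Introduction

When two quantum states are tested on $n$ copies, the optimal trade-off between the two error exponents is known. The symmetric exponent is given by the quantum Chernoff bound [2, 3], and the whole trade-off by the quantum Hoeffding bound [4, 5]. Both are expressed by the Petz Rényi divergence. When the hypotheses are channels, the tester may prepare each input from the earlier outputs, and one wants to know what this freedom is worth.

For classical channels it is worth nothing at the level of exponents [6]. For quantum channels it does not improve the Stein exponent [7–9] or the strong converse exponent [10], and the strong converse property has recently been established [11]. The Chernoff and Hoeffding settings are different. Salek, Hayashi and Winter [1] found no adaptive advantage for classical-quantum channels. They also showed that the entanglement-breaking channels of Harrow *et al.* [12] have an infinite adaptive exponent and a finite parallel one. They asked when non-adaptive strategies are optimal, even just among entanglement-breaking channels. An obstacle is that the adaptive exponent itself has to be found in cases where adaptivity helps.

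The qualitative behaviour of the error is understood. Duan, Feng and Ying [13] proved that finitely many uses suffice for perfect discrimination exactly when the channels are disjoint and the identity is not in the span of the products $E_i^\dagger F_j$ of their Kraus operators. Upper bounds on the exponent were given in [7, 14, 15]. The work closest to ours in method is that of Vence-Nogueira [16]. It shows that the optimal error decays exponentially, decays doubly exponentially, or eventually vanishes. In the exponential case, that classification does not give the value of the exponent.

In this paper we determine the value for every disjoint pair.

(i) We characterize the full region of achievable exponents by a first-order partial differential equation (Theorem 3 and Corollary 4). It involves the $\alpha$-$z$ Rényi divergences with $z\ge1$. The Petz case $z=1$ does not suffice.

(ii) Whenever the identity is in the above span, the same equation gives the exact exponents when pure side states are supplied, without any disjointness assumption.

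(iii) We answer the question of [1] for entanglement-breaking channels that apply a common measurement with linearly independent rank-one elements, announce its outcome, and prepare distinct non-orthogonal pure states (Corollary 7).

(iv) We extend the multiple Chernoff bound to pairwise disjoint channels (Theorem 10).

Several of our tools come from elsewhere. Recursions over pure side states appear in [13, 16], and the padding by maximally entangled inputs in Lemma 15 is also used in [16, App. A.2]. The description of a protocol by Gram matrices goes back to query complexity [19]. The state $\pi_k$ below is the de Finetti state of [20]. Our passage to the limit follows Barles and Souganidis [23].

Section II formulates the problem and states the main results. Section III treats entanglement-breaking channels, and Section IV treats several hypotheses. Section V concludes. The appendices prove Proposition 1 and Theorem 3.

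## II. Adaptive discrimination of two quantum channels

All Hilbert spaces are finite-dimensional, and logarithms are natural. Powers of positive semidefinite operators, including the zeroth, are taken on the support. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm.

### A. Formulation

The hypotheses are two channels from $A$ to $B$, with $d=|A|$,
$$
\mathcal M(\rho)=\sum_{i=1}^{\kappa}E_i\rho E_i^\dagger,\qquad 
\overline{\mathcal M}(\rho)=\sum_{j=1}^{\bar\kappa}F_j\rho F_j^\dagger .
$$
Each Kraus list is linearly independent. Put $\mathcal S=\operatorname{span}\{E_i^\dagger F_j\}$.

An adaptive strategy interleaves $n$ uses of the unknown channel with arbitrary channels acting on the outputs and a quantum memory, and ends with a binary measurement. Its error probabilities under $\mathcal M$ and $\overline{\mathcal M}$ are $\alpha_n$ and $\beta_n$. As in [1], we consider the generalized Chernoff exponent
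$$
C^{\mathbb A}(a,b)=\liminf_{n\to\infty}-\frac1n\log\inf\big(e^{an}\alpha_n+e^{bn}\beta_n\big),
$$
where the infimum is over adaptive strategies. We write $C^{\mathbb A}=C^{\mathbb A}(0,0)$, and $C^{\mathbb P}$ for the same quantity restricted to parallel strategies. A pair $(r_1,r_2)$ of non-negative numbers is *achievable* if some sequence of adaptive strategies has $\alpha_n\le e^{-nr_1+o(n)}$ and $\beta_n\le e^{-nr_2+o(n)}$.

The channels are *disjoint* [13] if, for some input state on $RA$, the supports of the two output states on $RB$ intersect only in $\{0\}$. By [13], a disjoint pair with $I\notin\mathcal S$ can be distinguished without error by finitely many uses. It therefore remains to treat the case $I\in\mathcal S$.

We embed the problem in a two-parameter family. Suppose the tester initially receives a pure state, which is $\psi$ under $\mathcal M$ and $\phi$ under $\overline{\mathcal M}$, with $|\langle\psi|\phi\rangle|^2=e^{-m}$. We call $m\ge0$ the *margin*. For $s\in\mathbb R$ define
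$$
p_n(s,m)=\inf\big(e^{-s}\alpha_n+\beta_n\big),
$$
where the infimum is over adaptive strategies with this side information. The original problem is the case $m=0$.

### B. The amortized divergence

For $0\le\alpha\le1$, $z\ge1$ and $\omega,\tau\ge0$, let
$$
Q_{\alpha,z}(\omega,\tau)=\big\|\omega^{\alpha/2z}\,\tau^{(1-\alpha)/2z}\big\|_{2z}^{2z}.
$$
This quantity is multiplicative on tensor products and additive on direct sums. It does not decrease when one channel is applied to both arguments. This is proved in [17, 18] for $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, and it extends to $\alpha\in\{0,1\}$ by continuity. Following the notion of amortization in [7], define
$$
H(\alpha,z)=\sup\ \log\frac{Q_{\alpha,z}(\omega,\tau)}{Q_{\alpha,z}\big((\mathrm{id}\otimes\mathcal M)\omega,\ (\mathrm{id}\otimes\overline{\mathcal M})\tau\big)}. \tag{1}
$$
The supremum is over all systems $R$ and all $\omega,\tau\ge0$ on $RA$ with $\omega\tau\neq0$. Taking $\omega=\tau$ shows that $H\ge0$.

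Although $R$ is unbounded, $H$ can be computed. Define
$$
\Phi(Y)=\sum_{i,j}\operatorname{Tr}\big(Y^{T}E_i^\dagger F_j\big)\,|i\rangle\langle j| .
$$
Define $\mathcal E$ and $\mathcal F$ in the same way from $E_i^\dagger E_j$ and $F_i^\dagger F_j$. These last two maps are channels, and they send positive definite operators to positive definite operators. In the Schur–Weyl decomposition $A^{\otimes k}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where permutations act on $\mathcal V_\lambda$, consider the state
$$
\pi_k=\frac1{g_k}\bigoplus_\lambda\frac{|\mathcal U_\lambda|}{|\mathcal V_\lambda|}\,I_{\mathcal U_\lambda}\otimes I_{\mathcal V_\lambda},
\qquad g_k=\sum_\lambda|\mathcal U_\lambda|^2=\binom{k+d^2-1}{k}.
$$
Put $G_k=\mathcal E^{\otimes k}(\pi_k)$ and $\bar G_k=\mathcal F^{\otimes k}(\pi_k)$. With $\theta=\frac12-\frac{\alpha}{2z}$ and $\bar\theta=\frac12-\frac{1-\alpha}{2z}$, let
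$$
h_k(\alpha,z)=-\frac1k\log\min_{\operatorname{Tr}Y=1}\big\|G_k^{-\theta}\,\Phi^{\otimes k}(Y)\,\bar G_k^{-\bar\theta}\big\|_{2z}^{2z}. \tag{2}
$$
This is a convex minimization over operators $Y$ on $A^{\otimes k}$, which need not be positive or Hermitian.

**Proposition 1.** *If $I\in\mathcal S$, then for all $k\ge1$,*
$$
h_k(\alpha,z)\le H(\alpha,z)\le h_k(\alpha,z)+(2z-1)\frac{\log g_k}{k}.
$$
*In particular, $H$ is finite and continuous on $[0,1]\times[1,\infty)$.*

The proof is in Appendix B.

### C. Main results

On $\Omega=\{(t,s,m):t\ge0,\ s\in\mathbb R,\ m\ge0\}$ consider the equation
$$
\partial_tU=H(\partial_sU,\partial_mU),\qquad U(0,s,m)=U_0(s,m):=\max\{s,0\}+m. \tag{3}
$$
Here $H$ is extended to $\mathbb R^2$ by taking its value at the nearest point of $[0,1]\times[1,\infty)$. We use viscosity solutions [21], with the state-constraint condition [22] at $m=0$.

**Definition 2.** Let $\varphi$ denote a function that is smooth near the point considered.

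* An upper semicontinuous $u:\Omega\to\mathbb R$ is a *subsolution* if $u\le U_0+Kt$ for some $K>0$, and $\partial_t\varphi\le H(\partial_s\varphi,\partial_m\varphi)$ at every local maximum of $u-\varphi$, relative to $\Omega$, with $t>0$ and $m\ge0$.
* A lower semicontinuous $v:\Omega\to\mathbb R$ is a *supersolution* if $v\ge U_0$, and $\partial_t\varphi\ge H(\partial_s\varphi,\partial_m\varphi)$ at every local minimum of $v-\varphi$ with $t>0$ and $m>0$.

A *solution* of (3) is a continuous function with both properties.

**Theorem 3.** *Assume $I\in\mathcal S$. Then (3) has exactly one solution $U$, and the following hold for every $s\in\mathbb R$.*

*(a) For every $m>0$, $\ \lim_{n}-\frac1n\log p_n(ns,nm)=U(1,s,m)$.*

*(b) We have $\limsup_n-\frac1n\log p_n(ns,0)\le U(1,s,0)$. If the channels are disjoint, then*
$$
\lim_{n\to\infty}-\frac1n\log p_n(ns,0)=U(1,s,0).
$$

*(c) The solution satisfies*
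$$
\sup_{0\le\alpha\le1}\ \inf_{z\ge1}\,\big[\alpha s+H(\alpha,z)\big]\ \le\ U(1,s,0)\ \le\ \inf_{z\ge1}\ \max_{0\le\alpha\le1}\big[\alpha s+H(\alpha,z)\big].
$$

**Corollary 4 (Generalized Chernoff bound and Hoeffding bound).** *For disjoint channels with $I\in\mathcal S$ and all real $a,b$,*
$$
C^{\mathbb A}(a,b)=U(1,b-a,0)-b .
$$
*In particular $C^{\mathbb A}=U(1,0,0)$. A pair $(r_1,r_2)$ is achievable if and only if $U(1,r_2-r_1,0)\ge r_2$.*

*Proof.* The infimum in the definition of $C^{\mathbb A}(a,b)$ equals $e^{bn}p_n(n(b-a),0)$. A pair is achievable exactly when $C^{\mathbb A}(r_1,r_2)\ge0$. ∎

Whenever the two sides of (c) agree, no differential equation has to be solved. Bounds of this type for non-convex Hamilton–Jacobi equations are due to Bardi and Osher [24].

Theorem 3 is proved in Appendix D. The key point is that a tester with a large margin can feed a non-positive $Y$ into a batch of $k$ channel uses, and can then measure the outputs so that only a pure pair remains. Conversely, every strategy is bounded by such a decomposition into pure pairs. Both steps lose only a factor polynomial in $k$. The problem thus reduces to controlling two numbers, the log-likelihood ratio $s$ and the margin $m$. The parameters $\alpha$ and $z$ are their conjugate variables. Disjointness is used only to create the initial margin.

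**Remark 5.** If $\kappa+\bar\kappa\le|A||B|$, then almost every pair of Stinespring isometries with these environment dimensions defines disjoint channels. Indeed, a maximally entangled input witnesses disjointness when all $\kappa+\bar\kappa$ Kraus operators are linearly independent. This holds when a fixed maximal minor, which is a nonzero complex polynomial in their entries, does not vanish. Isometries are Zariski dense among complex matrices and form a connected real-analytic manifold, so the minor vanishes on a null set.

Moreover, any pair becomes disjoint if the two channels additionally emit two distinct pure states, however close these are. □

## III. Entanglement-breaking channels with a common measurement

### A. A closed formula

Let $\{M_y=|x_y\rangle\langle x_y|\}$ be a POVM on $A$ whose rank-one elements are linearly independent operators. Let $\rho_y,\sigma_y$ be states with $\rho_y\sigma_y\ne0$, and put
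$$
\mathcal M(\xi)=\sum_y\operatorname{Tr}(M_y\xi)\,|y\rangle\langle y|\otimes\rho_y,\qquad
\overline{\mathcal M}(\xi)=\sum_y\operatorname{Tr}(M_y\xi)\,|y\rangle\langle y|\otimes\sigma_y. \tag{4}
$$

**Proposition 6.** *The channels (4) satisfy $I\in\mathcal S$ and*
$$
H(\alpha,z)=(2z-1)\log\Big\|\sum_yQ_{\alpha,z}(\rho_y,\sigma_y)^{-\frac1{2z-1}}M_y\Big\|.
$$

*Proof.* Write $\rho_y=S_yS_y^\dagger$ and $\sigma_y=T_yT_y^\dagger$ with injective $S_y,T_y$. Use the Kraus operators $\big(|y\rangle\otimes S_y|i\rangle\big)\langle x_y|$ and their analogues for $T_y$. Then $\mathcal S=\operatorname{span}\{M_y\}\ni I$, and
$$
\Phi(Y)=\bigoplus_y\operatorname{Tr}(Y^TM_y)\,S_y^\dagger T_y ,
$$
with similar formulas for $\mathcal E$ and $\mathcal F$.

For a string $\mathbf y$ of length $k$, put $Y_{\mathbf y}=\operatorname{Tr}(Y^TM_{y_1}\otimes\dots\otimes M_{y_k})$. Define $\pi_{\mathbf y}$ likewise from $\pi_k$, and let $Q_{\mathbf y}=\prod_lQ_{\alpha,z}(\rho_{y_l},\sigma_{y_l})$. By Eq. (A1), the objective in (2) is
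$$
\sum_{\mathbf y}|Y_{\mathbf y}|^{2z}\,\pi_{\mathbf y}^{1-2z}\,Q_{\mathbf y}.
$$
By linear independence, the only constraint on the numbers $Y_{\mathbf y}$ is that they sum to one. Hölder's inequality gives the minimum
$$
\Big(\sum_{\mathbf y}\pi_{\mathbf y}Q_{\mathbf y}^{-1/(2z-1)}\Big)^{1-2z}=\big(\operatorname{Tr}\pi_k^TX^{\otimes k}\big)^{1-2z},
$$
where $X$ is the operator inside the norm in the statement. Since $g_k\pi_k$ dominates the projector on the symmetric subspace, the trace lies between $\|X\|^k/g_k$ and $\|X\|^k$. Now let $k\to\infty$ in Proposition 1. ∎

For a projective measurement, $H(\alpha,1)=\max_y(-\log\operatorname{Tr}\rho_y^\alpha\sigma_y^{1-\alpha})$. The upper bound in Theorem 3(c) with $z=1$ is then the exponent of the best repeated input letter. This recovers the theorem of [1] on classical-quantum channels for finite alphabets. For other measurements the situation changes.

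**Corollary 7.** *Suppose that in (4) the states $\rho_y,\sigma_y$ are pure, with $\operatorname{Tr}\rho_y\sigma_y=e^{-m_y}$ and $0<m_y<\infty$. Then*
$$
C^{\mathbb A}=\min_{z\ge1}\,(2z-1)\log\Big\|\sum_ye^{\frac{z\,m_y}{2z-1}}M_y\Big\|,\qquad
C^{\mathbb P}=-\log\lambda_{\min}\Big(\sum_ye^{-m_y}M_y\Big).
$$
*The two are equal if and only if*
$$
\Big\|\sum_ye^{m_y}M_y\Big\|\cdot\lambda_{\min}\Big(\sum_ye^{-m_y}M_y\Big)=1. \tag{5}
$$
*In particular, $C^{\mathbb A}>C^{\mathbb P}$ if the $m_y$ are distinct and $\|M_y\|<1$ for all $y$.*

*Proof.* The channels are disjoint, and $Q_{\alpha,z}(\rho_y,\sigma_y)=e^{-zm_y}$. So $H=H(z)$ does not depend on $\alpha$, and Theorem 3 gives $C^{\mathbb A}=\inf_zH(z)$.

Consider a parallel strategy whose input has marginal $\xi$ on $A^{\otimes n}$. The distribution of the outcome string and the conditional state of the reference are the same under both hypotheses. By Eq. (A2), the least value of $\alpha_n+\beta_n$ is within a factor of two of $\operatorname{Tr}\xi\big(\sum_ye^{-m_y}M_y\big)^{\otimes n}$. This gives the formula for $C^{\mathbb P}$, which is positive.

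Let $w$ be the outcome distribution of an eigenvector for the least eigenvalue. Two applications of Jensen's inequality give
$$
H(z)\ \ge\ z\sum_yw_ym_y\ \ge\ -z\log\sum_yw_ye^{-m_y}\ =\ z\,C^{\mathbb P}.
$$
Hence the infimum over $z$ is attained, and it equals $C^{\mathbb P}$ exactly when $H(1)=C^{\mathbb P}$. This is (5). Under the last assumption, $m_y$ is not constant on the support of $w$, so the second inequality is strict. ∎

### B. Two examples

**Example 8 (The Petz divergence does not suffice).** On a qubit take
$$
|x_1\rangle=\tfrac{1}{\sqrt{20}}|0\rangle,\qquad |x_{2,3}\rangle=\tfrac1{\sqrt2}\Big(\sqrt{\tfrac{19}{20}}\,|0\rangle\pm|1\rangle\Big),
$$
with $m_1=4.1$ and $m_2=m_3=0.1$. Then
$$
H(z)=\frac z{10}+(2z-1)\log\frac{19+e^{4z/(2z-1)}}{20},
$$
and
$$
H'(1)=\frac1{10}+2\log\frac{19+e^4}{20}-\frac{4e^4}{19+e^4}\approx-0.26 .
$$
So $C^{\mathbb A}$ is attained at a finite $z>1$ and lies strictly below the amortized Petz value $H(1)$. Numerically, $C^{\mathbb A}\approx1.39$, while $C^{\mathbb P}\approx0.15$. □

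**Example 9 (Disjointness cannot be dropped).** Let $\{M_1,M_2,M_3\}$ be the trine measurement on a qubit, so that $\|M_y\|=2/3$. Take
$$
\rho_y=q_y|2\rangle\langle2|+(1-q_y)|0\rangle\langle0|,\qquad \sigma_y=q_y|2\rangle\langle2|+(1-q_y)|1\rangle\langle1|,
$$
with $q_1=q\in(0,1)$ and $q_2=q_3=1$. Proposition 6 and Theorem 3(c) give
$$
U(1,0,0)=\inf_{z\ge1}\,(2z-1)\log\Big(\tfrac13+\tfrac23q^{-1/(2z-1)}\Big)=\tfrac23\log\tfrac1q .
$$
On the other hand, both channels dominate the completely positive map
$$
\xi\mapsto\sum_yq_y\operatorname{Tr}(M_y\xi)\,|y\rangle\langle y|\otimes|2\rangle\langle2|,
$$
which multiplies traces by at least $(1+2q)/3$. The two final states of any strategy therefore dominate a common positive operator of trace at least $\big((1+2q)/3\big)^n$. Hence
$$
C^{\mathbb A}\le\log\frac3{1+2q}<\tfrac23\log\tfrac1q .
$$
By Theorem 3(a), pure side states at an arbitrarily small rate raise the exponent to at least $\frac23\log\frac1q$. The gain is unbounded as $q\to0$. □

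## IV. Discrimination of several channels

Li [25] proved that the error exponent for several states is the smallest pairwise Chernoff exponent. The same holds for pairwise disjoint channels, even though different pairs may call for different inputs.

**Theorem 10.** *Let $\mathcal M_1,\dots,\mathcal M_J$, $J\ge2$, be pairwise disjoint channels with fixed positive priors. Let $P_e^{(n)}$ be the least error probability of identifying the channel by $n$ adaptive uses. Then*
$$
\lim_{n\to\infty}-\frac1n\log P_e^{(n)}=\min_{x\ne y}C^{\mathbb A}(\mathcal M_x,\mathcal M_y).
$$

*Proof.* A test for all the channels yields a test for each pair, which bounds the exponent from above.

For achievability, spend a fixed number $l$ of uses on enough copies of the inputs that witness disjointness. The support projectors of the resulting states then satisfy $\|\Pi_x\Pi_y\|\le1/(J-1)$ for $x\ne y$. Let $\{|e_{x,i}\rangle\}_i$ be an orthonormal basis of the $x$-th support.

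Every contraction $C$ is the matrix of inner products between two orthonormal families, because $\left(\begin{smallmatrix}I&C\\C^\dagger&I\end{smallmatrix}\right)\ge0$. So for each unordered pair $\{x,y\}$ there are orthonormal families $\{|e^{xy}_{x,i}\rangle\}_i$ and $\{|e^{xy}_{y,j}\rangle\}_j$ with mutual inner products $(J-1)\langle e_{x,i}|e_{y,j}\rangle$. The assignment
$$
|e_{x,i}\rangle\mapsto\frac1{\sqrt{J-1}}\sum_{y\ne x}|\{x,y\}\rangle\otimes|e^{xy}_{x,i}\rangle
$$
preserves all inner products, so it extends to an isometry. Measuring the first register yields a pair that is certain to contain the true index. Run the optimal binary strategy for that pair on the remaining $n-l$ uses. The binary limits exist by Theorem 3(b), or are infinite by [13]. ∎

## V. Conclusion

We have determined the adaptive Chernoff and Hoeffding exponents of all disjoint pairs of finite-dimensional channels. The answer depends on the channels only through the function $H(\alpha,z)$. The resource behind the adaptive advantage in this setting is the small overlap of a pure pair of states, which the tester can produce and spend.

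For pairs that are not disjoint, which include all pairs of full Kraus rank, we have only an upper bound in the absence of side states. Example 9 shows that a different formula is needed there. We also do not decide whether the two bounds in Theorem 3(c) always agree, and our criterion for the optimality of parallel strategies covers only the family of Corollary 7.

## Appendix A: Gram matrices

Throughout the appendices we assume $I\in\mathcal S$ and write $Q=Q_{\alpha,z}$.

For $\omega,\tau\ge0$, let $P_n(\omega,\tau)$ be the infimum of the sum of the two errors when the tester has $n$ channel uses and an unnormalized side state, equal to $\omega$ under $\mathcal M$ and to $\tau$ under $\overline{\mathcal M}$. For a fixed strategy this sum has the form $\operatorname{Tr}\omega X+\operatorname{Tr}\tau\bar X$ with $X,\bar X\ge0$. Applying one channel to both arguments cannot decrease $P_n$.

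Given factorizations $\omega=SS^\dagger$ and $\tau=TT^\dagger$, we call
$$
\Gamma=(G,Z,\bar G)=(S^\dagger S,\ S^\dagger T,\ T^\dagger T)
$$
a *Gram triple* of the pair. A triple arises in this way exactly when $\left(\begin{smallmatrix}G&Z\\Z^\dagger&\bar G\end{smallmatrix}\right)\ge0$, and it determines the pair up to an isometry. We may thus write $P_n(\Gamma)$ and $Q(\Gamma)$. The polar decompositions of $S$ and $T$ give
$$
Q(G,Z,\bar G)=\big\|G^{-\theta}Z\bar G^{-\bar\theta}\big\|_{2z}^{2z}. \tag{A1}
$$
For positive definite $G,\bar G$ we use (A1) as the definition of $Q$ for arbitrary $Z$. Note that for $a,b>0$,
$$
Q(aG,\zeta Z,b\bar G)=a^{\alpha-z}\,b^{1-\alpha-z}\,|\zeta|^{2z}\,Q(G,Z,\bar G).
$$

A weighted pure pair has a scalar triple $(a,\zeta,b)$. For $\zeta\neq0$,
$$
P_n(a,\zeta,b)=b\;p_n\Big(\log\frac ba,\ \log\frac{ab}{|\zeta|^2}\Big).
$$
Helstrom's formula $P_0=\frac12\big(a+b-\sqrt{(a+b)^2-4|\zeta|^2}\big)$ implies
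$$
\frac{|\zeta|^2}{a+b}\le P_0(a,\zeta,b)\le\frac{|\zeta|^2}{\max\{a,b\}}. \tag{A2}
$$

**Lemma 11.** *(a) $P_n$ and $Q$ are subadditive and convex functions of the Gram triple.*

*(b) They do not increase when $G$ and $\bar G$ are increased.*

*(c) For orthonormal families $\{|e_j\rangle\}$ and $\{|f_j\rangle\}$,*
$$
P_n(G,Z,\bar G)\ge\sum_jP_n\big(\langle e_j|G|e_j\rangle,\ \langle e_j|Z|f_j\rangle,\ \langle f_j|\bar G|f_j\rangle\big).
$$

*Proof.* (a) The stacked factors $\binom S{S'}$ and $\binom T{T'}$ have Gram triple $\Gamma+\Gamma'$. Measuring the block turns this pair into the direct sum of the two pairs, on which both functions are additive. Convexity follows by homogeneity.

(b) Add a triple $(G',0,\bar G')$. It describes an orthogonal pair, on which both functions vanish.

(c) We have $\omega\ge\sum_jS|e_j\rangle\langle e_j|S^\dagger$ and $\tau\ge\sum_jT|f_j\rangle\langle f_j|T^\dagger$. The error of a fixed strategy is linear and positive in $(\omega,\tau)$. ∎

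A tester can keep every system that would otherwise be discarded. Therefore $p_{n+k}(s,m)$ is the infimum of $P_n$ over the outputs of $k$-use protocols whose intermediate operations are isometries. We call these *isometric protocols*. Started on a pure pair, such a protocol has natural factors $S$ and $T$, whose columns are indexed by the strings of Kraus indices.

**Lemma 12.** *There is $\Lambda\ge0$ such that, for all $n$, $s$, $m\ge0$ and $\delta\ge0$:*

*(a) $p_{n+1}\le p_n$ and $e^{-\delta}p_n(s,m)\le p_n(s+\delta,m)\le p_n(s,m)$.*

*(b) $p_n(s,m+\delta)\le e^{-\delta}p_n(s,m)$.*

*(c) $\frac12e^{-U_0(s,m)-\Lambda n}\le p_n(s,m)\le e^{-U_0(s,m)}$.*

*(d) If the channels are disjoint, there is $m_*>0$, depending only on them, with $p_{n+l}(s,0)\le p_n(s,lm_*)$ for all $l$.*

*Proof.* Part (a) follows from the definition.

For (b), a pure pair of margin $m+\delta$ is isometric to a tensor product of pairs of margins $m$ and $\delta$. Run any strategy using only the first factor. Let $a_y,b_y$ be the weights of its verdict $y$ under the two hypotheses, including the prior weights. By (A2), a final test on the second factor has error at most $e^{-\delta}\sum_y\min\{a_y,b_y\}$. The sum is at most the error of the original strategy.

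The upper bound in (c) follows from (A2). For the lower bound we argue as in [14]. Write $I=\sum\gamma_{ij}E_i^\dagger F_j$ and $e^{\Lambda/2}=\sum|\gamma_{ij}|$. Suppose an isometric protocol maps $(a,\zeta,b)$ to $(G,Z,\bar G)$. Then $\operatorname{Tr}G=a$ and $\operatorname{Tr}\bar G=b$. Summing over the last pair of Kraus indices first, we find
$$
\sum_{\mathbf i,\mathbf j}\gamma_{i_1j_1}\cdots\gamma_{i_nj_n}Z_{\mathbf{ij}}=\zeta .
$$
So some entry has $|Z_{\mathbf{ij}}|^2\ge e^{-\Lambda n}|\zeta|^2$. By Lemma 11 and (A2), the error is at least $e^{-\Lambda n}|\zeta|^2/(a+b)$, which gives the claim.

Part (d) uses the conversion of [13]. The witness input yields support projectors with $\|\Pi\bar\Pi\|\le c$ for some $c\in(0,1)$. After $l$ uses, take orthonormal bases $|e_i\rangle$ and $|f_j\rangle$ of the two supports. The matrix $c^{-l}\langle e_i|f_j\rangle$ is a contraction, so it equals $\langle e'_i|f'_j\rangle$ for two orthonormal families. If $\langle\psi|\phi\rangle=c^l$, then
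$$
|e_i\rangle\mapsto|\psi\rangle|e_i'\rangle,\qquad |f_j\rangle\mapsto|\phi\rangle|f_j'\rangle
$$
extends to an isometry. Discarding the second factor leaves a pure pair of margin $lm_*$, where $m_*=-2\log c$. ∎

We also need to know how a channel use acts on Gram triples. For a pair on $RA$, write $S=\sum_xS_x\otimes|x\rangle$ and $T=\sum_xT_x\otimes|x\rangle$. Its *extended triple* $(G^A,Z^A,\bar G^A)$ is the Gram triple of $\sum_xS_x\otimes\langle x|$ and $\sum_xT_x\otimes\langle x|$. For instance,
$$
Z^A=\sum_{x,x'}S_x^\dagger T_{x'}\otimes|x\rangle\langle x'| .
$$
Every positive semidefinite triple of this shape occurs. The Gram triple of the input pair is its partial trace over $A$. The output pair has factors $\sum_i(I\otimes E_i)S\otimes\langle i|$ and $\sum_j(I\otimes F_j)T\otimes\langle j|$, so its Gram triple is
$$
\big((\mathrm{id}\otimes\mathcal E)G^A,\ (\mathrm{id}\otimes\Phi)Z^A,\ (\mathrm{id}\otimes\mathcal F)\bar G^A\big). \tag{A3}
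$$
The same holds for $k$ parallel uses, with tensor powers of the three maps.

## Appendix B: Proof of Proposition 1

Since $I\in\mathcal S$, the trace $\operatorname{Tr}Y$ is a linear function of $\Phi^{\otimes k}(Y)$. So (2) minimizes a power of a norm over an affine space that avoids zero. The norm depends continuously on $(\alpha,z)$. Hence the minimum is attained, and $h_k$ is finite and continuous.

*Lower bound.* Let $Y$ attain the minimum. For small $\varepsilon>0$, the triple $(\pi_k,\varepsilon Y,\pi_k)$ is the extended triple of a pure pair on $RA^{\otimes k}$. The input has $Q=\varepsilon^{2z}$, and by (A3) the output has $Q=\varepsilon^{2z}e^{-kh_k}$. Applying (1) to the $k$ uses in turn gives $h_k\le H$.

*Upper bound.* Take any pair in (1), with input value $Q_{\rm in}$ and output value $Q_{\rm out}$. Form the extended triple of $k$ copies and average it over the permutations of the $k$ factors $A$ alone. Call the result $(G^A,Z^A,\bar G^A)$. Its partial trace $(G,Z,\bar G)$ is unaffected by the averaging, so it has value $Q_{\rm in}^k$. Each permutation only relabels the Kraus indices of the output triple. By convexity, the averaged output has a value $Q'\le Q_{\rm out}^k$.

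By Schur's lemma,
$$
G^A=\bigoplus_\lambda X_\lambda\otimes\frac{I_{\mathcal V_\lambda}}{|\mathcal V_\lambda|},\qquad X_\lambda\ge0,\qquad\sum_\lambda\operatorname{Tr}_{\mathcal U_\lambda}X_\lambda=G .
$$
The standard inequality $X_\lambda\le|\mathcal U_\lambda|\,(\operatorname{Tr}_{\mathcal U_\lambda}X_\lambda)\otimes I_{\mathcal U_\lambda}$ gives $G^A\le g_k\,G\otimes\pi_k$. The same bound holds for $\bar G^A$ in terms of $\bar G$. By Lemma 11(b),
$$
Q'\ge g_k^{1-2z}\|X\|_{2z}^{2z},\qquad 
X=(G^{-\theta}\otimes G_k^{-\theta})\,\big[(\mathrm{id}\otimes\Phi^{\otimes k})Z^A\big]\,(\bar G^{-\bar\theta}\otimes\bar G_k^{-\bar\theta}).
$$

By (2) and the Hahn–Banach theorem, there is a linear functional $\ell$, of norm $e^{kh_k/2z}$ with respect to $\|\cdot\|_{2z}$, such that
$$
\ell\big(G_k^{-\theta}\,\Phi^{\otimes k}(Y)\,\bar G_k^{-\bar\theta}\big)=\operatorname{Tr}Y\quad\text{for all }Y .
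$$
Then $(\mathrm{id}\otimes\ell)X=G^{-\theta}Z\bar G^{-\bar\theta}$. The dual Schatten norm is multiplicative on tensor products, so $\|(\mathrm{id}\otimes\ell)X\|_{2z}\le\|\ell\|\,\|X\|_{2z}$. Therefore
$$
Q_{\rm out}^k\ge g_k^{1-2z}\,e^{-kh_k}\,Q_{\rm in}^k ,
$$
which is the upper bound. Finally, $h_k\to H$ locally uniformly, so $H$ is continuous. ∎

## Appendix C: Auxiliary results on batches of channel uses

In this appendix $(\alpha,z)\in[0,1]\times[1,\infty)$ is fixed, and $H=H(\alpha,z)$.

Choose an integer $L$ such that $\mathcal E(I/d)$ and $\mathcal F(I/d)$ are at least $d^2e^{-L}I$. Since $\pi_k\ge g_k^{-1}(I/d)^{\otimes k}$ and $g_k\le d^{2k}$, the spectra of $G_k$ and $\bar G_k$ lie in $[e^{-Lk},1]$. Put $N=Lk+2$.

For an operator $G$ with spectrum in $[e^{-Lk},2]$, let $G^+$ be obtained by rounding each eigenvalue up to an integer power of $e$. Then $G\le G^+\le eG$, and $G^+$ has at most $N$ distinct eigenvalues.

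**Lemma 13.** *Let $G,\bar G$ have spectra in $[e^{-Lk},2]$. For a matrix $W$, let $W_{\lambda\mu}$ be its block between the $\lambda$-eigenspace of $G^+$ and the $\mu$-eigenspace of $\bar G^+$. Put*
$$
q_{\lambda\mu}=\lambda^{\alpha-z}\mu^{1-\alpha-z}\|W_{\lambda\mu}\|_{2z}^{2z}.
$$
*Then $\ \max q_{\lambda\mu}\le Q(G,W,\bar G)\le(eN^2)^{2z}\max q_{\lambda\mu}$.*

*Proof.* Rounding decreases the norm in (A1) by a factor between $1$ and $e^{\theta+\bar\theta}\le e$. The norm of a block matrix is at least the norm of each block, and at most the sum of the norms of its blocks. There are at most $N^2$ blocks. ∎

**Lemma 14 (Direct step).** *For every $\varepsilon>0$ there are $k$, $m_0$ and finitely many triples $(b_j,s_j,m_j)$ with $b_j>0$ such that*
$$
\sum_jb_j\,e^{-\alpha s_j-zm_j}\le e^{-k(H-\varepsilon)},
$$
*and, for all $n$, all $s$ and all $m\ge m_0$,*
$$
p_{n+k}(s,m)\le\sum_jb_j\,p_n(s+s_j,\,m+m_j).
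$$

*Proof.* Let $Y$ attain the minimum in (2), and let $W=\Phi^{\otimes k}(Y)$. The side information has Gram triple $(a,\zeta,1)$, where $a=e^{-s}$ and $\zeta=e^{-(s+m)/2}$.

The triple $(a\pi_k,\zeta Y,\pi_k)$ is positive semidefinite as soon as $e^{-m/2}\|\pi_k^{-1/2}Y\pi_k^{-1/2}\|\le1$. It is then the extended triple of a pure pair with Gram triple $(a,\zeta,1)$, which the tester can prepare by an isometry. After $k$ parallel uses, the triple is $(aG_k,\zeta W,\bar G_k)$.

Take a singular value decomposition of every block $W_{\lambda\mu}$ relative to $G_k^+$ and $\bar G_k^+$. This gives $W=\sum_jw_j|e_j\rangle\langle f_j|$ with $w_j>0$, where the $j$-th term belongs to a block $(\lambda_j,\mu_j)$. Put
$$
\Gamma_j=\Big(\frac{a\lambda_j}{eN}|e_j\rangle\langle e_j|,\ \ \zeta w_j|e_j\rangle\langle f_j|,\ \ \frac{\mu_j}{eN}|f_j\rangle\langle f_j|\Big),
$$
and
$$
b_j=\frac{\mu_j}{eN},\qquad s_j=\log\frac{\mu_j}{\lambda_j},\qquad m_j=\log\frac{\lambda_j\mu_j}{(eNw_j)^2}.
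$$
If $m+m_j\ge0$, then $\Gamma_j$ is the Gram triple of a pure pair, and $P_n(\Gamma_j)=b_j\,p_n(s+s_j,m+m_j)$. All the conditions on $m$ hold above a threshold $m_0$ that does not depend on $n$ or $s$.

The singular vectors within one block are orthonormal, and each eigenspace takes part in at most $N$ blocks. So the diagonal parts of $\sum_j\Gamma_j$ are at most $aG_k^+/e\le aG_k$ and $\bar G_k^+/e\le\bar G_k$. Its off-diagonal part is $\zeta W$. Lemma 11(a) and (b) now give the second inequality.

For the first, Lemma 13 yields
$$
\sum_jb_je^{-\alpha s_j-zm_j}=(eN)^{2z-1}\sum_{\lambda,\mu}q_{\lambda\mu}\le(eN)^{2z-1}N^2e^{-kh_k}.
$$
By Proposition 1, this is at most $e^{-k(H-\varepsilon)}$ for large $k$. ∎

**Lemma 15 (Converse step).** *For every $\varepsilon>0$ there are $k$ and $D$ with the following property. For all $n$, $s$ and $m\ge0$ there are finitely many triples $(b_j,s_j,m_j)$, with $b_j>0$, $|s_j|\le D$, $|m_j|\le D$ and $m+m_j\ge0$, such that*
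$$
\sum_jb_j\,e^{-\alpha s_j-zm_j}\ge e^{-k(H+\varepsilon)},\qquad 
p_{n+k}(s,m)\ge\sum_jb_j\,p_n(s+s_j,\,m+m_j).
$$

*Proof.* Fix $k$ so large that $2^{1-2z}(eN^2)^{-2z}\ge4e^{-k\varepsilon}$, and put $\eta=e^{-k(H+\varepsilon)}$. Let $a,\zeta$ be as in the previous proof. Since $p_{n+k}(s,m)>0$, there is an isometric $k$-use protocol whose output satisfies
$$
P_n(aG',\zeta W,\bar G')\le2\,p_{n+k}(s,m),\qquad \operatorname{Tr}G'=\operatorname{Tr}\bar G'=1 .
$$

*Padding.* Put $G=G'+\mathcal E(I/d)^{\otimes k}$ and $\bar G=\bar G'+\mathcal F(I/d)^{\otimes k}$. Their spectra lie in $[e^{-Lk},2]$. The triple $(aG,\zeta W,\bar G)$ is also the output of an isometric protocol, as follows. Start from the vectors $\sqrt a\,(|\psi\rangle\oplus|0\rangle)$ and $|\phi\rangle\oplus|1\rangle$, whose Gram triple is $(2a,\zeta,2)$. On the first summand run the given protocol. Coherently, on the second summand, feed half of a maximally entangled state into every use and store everything. The memory is at all times the direct sum of the two memories, so the Gram triples add.

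Applying (1) to each use gives $Q(aG,\zeta W,\bar G)\ge e^{-kH}Q(2a,\zeta,2)$, that is,
$$
Q(G,W,\bar G)\ge2^{1-2z}e^{-kH}.
$$

*Choice of a block.* By Lemma 13, some block has nonzero singular values $w_j$ with
$$
\lambda^{\alpha-z}\mu^{1-\alpha-z}\sum_jw_j^{2z}\ge4\eta . \tag{C1}
$$
Raise $G',\bar G'$ to $G^+,\bar G^+$ by Lemma 11(b), and apply Lemma 11(c) to the singular vectors of this block. This gives
$$
2\,p_{n+k}(s,m)\ge\sum_jP_n(a\lambda,\zeta w_j,\mu). \tag{C2}
$$

*Truncation.* There are at most $\kappa^k$ singular values, and $\lambda,\mu\in[e^{-Lk},e]$. So there is $w_*\in(0,1)$, independent of $n$, $s$ and $m$, with two properties. All values below $w_*$ together contribute at most $2\eta$ to (C1). A single value equal to $1/w_*$ contributes at least $2\eta$.

Delete the values below $w_*$, and lower those above $1/w_*$ to $1/w_*$. The left side of (C1) remains at least $2\eta$. Inequality (C2) remains true, because $P_n(a,\zeta,b)$ is non-decreasing in $|\zeta|$ by Lemma 12(b). The triples
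$$
b_j=\frac\mu2,\qquad s_j=\log\frac\mu\lambda,\qquad m_j=\log\frac{\lambda\mu}{w_j^2}
$$
now satisfy both inequalities, and they are bounded independently of $n$, $s$ and $m$. Finally, $m+m_j\ge0$ because the scalar triples in (C2) are Gram triples. ∎

## Appendix D: Proof of Theorem 3

We first prove the comparison principle that we need, by the usual doubling of variables [21, 22].

**Lemma 16.** *If $u$ is a subsolution and $v$ is a supersolution, then $u(t,s,m)\le v(t,s,m+\eta)$ on $\Omega$ for every $\eta>0$.*

*Proof.* Let $\boldsymbol\eta=(0,0,\eta)$, and suppose that $u(x_0)-v(x_0+\boldsymbol\eta)=3\gamma>0$. Choose $T$ larger than the time coordinate $t_0$ of $x_0$, and put $\beta=\gamma(T-t_0)$. For $x=(t,s,m)\in\Omega$ with $t<T$, and $y\in\Omega$, define
$$
\Psi(x,y)=u(x)-v(y)-\frac{|w|^2}{2\varepsilon}-\frac\beta{T-t}-\delta\sqrt{1+|x|^2},\qquad w=x+\boldsymbol\eta-y .
$$
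For small $\delta>0$ we have $\sup\Psi\ge\gamma$. The growth conditions give $u(x)-v(y)\le Kt+2|w|$. So the upper semicontinuous function $\Psi$ attains its maximum, and at a maximizer
$$
\gamma+\frac{|w|^2}{2\varepsilon}\le Kt+2|w| .
$$
Thus $|w|\to0$ as $\varepsilon\to0$, uniformly in $\delta$. Fix $\varepsilon$ so that $|w|<\min\{\eta,\gamma/4,\gamma/2K\}$. Then $t\ge\gamma/2K>|w|$. Hence $x$ and $y$ both have positive time coordinate, and $y$ has positive margin coordinate. Definition 2 gives
$$
\frac{w_1}\varepsilon+\frac\beta{T^2}\le H\Big(\frac{w_2}\varepsilon+O(\delta),\frac{w_3}\varepsilon+O(\delta)\Big),\qquad 
\frac{w_1}\varepsilon\ge H\Big(\frac{w_2}\varepsilon,\frac{w_3}\varepsilon\Big).
$$
The vector $w/\varepsilon$ stays bounded as $\delta\to0$, and $H$ is continuous. Subtracting the two inequalities gives $\beta\le0$, a contradiction. ∎

For real $\nu>0$, let $\Omega_\nu$ be the set of points of $\Omega$ with $\nu t\in\mathbb Z$. On it define
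$$
V_\nu(t,s,m)=-\frac1\nu\log p_{\nu t}(\nu s,\nu m).
$$
Let $U^*(x)$ and $U_*(x)$ be the upper and lower limits of $V_\nu(y)$ as $\nu\to\infty$ and $y\to x$ with $y\in\Omega_\nu$. These functions are upper and lower semicontinuous, respectively. By Lemma 12,
$$
U_0\le U_*\le U^*\le U_0+\Lambda t . \tag{D1}
$$
By the same lemma, both are non-decreasing in $t$, and non-decreasing and 1-Lipschitz in $s$. Both increase by at least $\delta$ when $m$ increases by $\delta$. They are positively homogeneous of degree one, because $V_\nu(cx)=cV_{c\nu}(x)$.

**Lemma 17.** *$U^*$ is a subsolution and $U_*$ is a supersolution.*

*Proof.* Let $U^*-\varphi$ have a local maximum at a point $x_0$ with $t>0$, and write $\nabla\varphi(x_0)=(q,\alpha,z)$. The monotonicity and Lipschitz properties imply $0\le\alpha\le1$ and $z\ge1$. The last inequality uses only an increase of $m$, so it holds on the boundary too.

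By adding $|x-x_0|^2$ to $\varphi$, we may assume that the maximum is strict on a closed ball around $x_0$. Take a sequence $\nu\to\infty$ that realizes $U^*(x_0)$. Let $x_\nu$ maximize $V_\nu-\varphi$, to within $\nu^{-2}$, on the part of this ball in $\Omega_\nu$. Every limit point of $x_\nu$ maximizes $U^*-\varphi$ on the ball, so $x_\nu\to x_0$.

Fix $\varepsilon>0$ and apply Lemma 15 at $(n+k,s,m)=\nu x_\nu$. For large $\nu$, the points $x_\nu+(-k,s_j,m_j)/\nu$ lie in the ball and in $\Omega_\nu$. The choice of $x_\nu$ then gives
$$
\frac{p_n(s+s_j,m+m_j)}{p_{n+k}(s,m)}\ge\exp\big(kq-\alpha s_j-zm_j-o(1)\big).
$$
The error term is uniform in $j$, since the increments are bounded by $D$. Multiplying by $b_j$ and summing, we obtain
$$
1\ge\exp\big(kq-k(H(\alpha,z)+\varepsilon)-o(1)\big).
$$
Letting $\nu\to\infty$ and then $\varepsilon\to0$ shows that $q\le H(\alpha,z)$.

Now let $U_*-\varphi$ have a local minimum at a point $x_0$ with $t>0$ and $m>0$, and again write $\nabla\varphi(x_0)=(q,\alpha,z)$. We have $0\le\alpha\le1$ as before, and $z\ge1$ by considering a decrease of $m$. Choose approximate minimizers $x_\nu\to x_0$ in the same way. The margin coordinate of $\nu x_\nu$ tends to infinity, so Lemma 14 applies for large $\nu$. The reversed estimates give
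$$
1\le\sum_jb_j\exp\big(kq-\alpha s_j-zm_j+o(1)\big)\le\exp\big(kq-k(H(\alpha,z)-\varepsilon)+o(1)\big).
$$
Hence $q\ge H(\alpha,z)$. The growth conditions follow from (D1). ∎

*Proof of Theorem 3.* For $m>0$ and $\delta>0$, Lemmas 16 and 17 give
$$
\begin{aligned}
U^*(t,s,m)&\le U_*\big(t,s,(1+\delta)m\big)\\
&\le U_*\big((1+\delta)(t,s,m)\big)+\delta|s|=(1+\delta)\,U_*(t,s,m)+\delta|s| .
\end{aligned}
$$
So $U:=U^*$ equals $U_*$ where $m>0$, and it is continuous there.

The restriction of $U$ to $m=0$ is continuous, by the identity $U(t,s,0)=tU(1,s/t,0)$ for $t>0$ and by (D1) at $t=0$. Since $U$ is non-decreasing in $m$, it is lower semicontinuous at points with $m=0$. It is also upper semicontinuous, so it is continuous on $\Omega$. By Lemma 17 it is a solution. Uniqueness follows from Lemma 16 by letting $\eta\to0$.

Taking $\nu=n$ gives (a) and the first claim of (b). If the channels are disjoint, apply Lemma 12(d) with $l=\lfloor\delta n\rfloor$:
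$$
\liminf_{n\to\infty}-\frac1n\log p_n(ns,0)\ \ge\ \lim_{n\to\infty}-\frac1n\log p_{n-l}(ns,lm_*)\ =\ U(1-\delta,s,\delta m_*).
$$
The right side tends to $U(1,s,0)$ as $\delta\to0$. This proves (b).

For (c), first fix $\alpha\in[0,1]$ and let
$$
u=\alpha s+m+t\inf_{z\ge1}H(\alpha,z).
$$
At a local maximum of $u-\varphi$ with $t>0$, we have $\partial_t\varphi=\inf_zH(\alpha,z)$, $\partial_s\varphi=\alpha$ and $\partial_m\varphi\ge1$. So $u$ is a subsolution.

Next fix $z\ge1$ and let
$$
v=zm+\max_{0\le\alpha\le1}\big[\alpha s+tH(\alpha,z)\big].
$$
Then $v\ge U_0$, because $H\ge0$. At an interior local minimum of $v-\varphi$, we have $\nabla\varphi=(q,\alpha',z)$ with $\alpha'\in[0,1]$. Since $v$ is homogeneous of degree one, differentiating along the ray through this point gives
$$
qt+\alpha's+zm=v\ge zm+\alpha's+tH(\alpha',z).
$$
So $q\ge H(\alpha',z)$, and $v$ is a supersolution. Lemma 16 and continuity give $u\le U\le v$. Evaluating at $(1,s,0)$ proves (c). ∎
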